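# Ranking From Sampled Pairs: Halving, Concentration and a Short Proof of Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking $n$ items from pairwise preferences does not require buying all $\binom n2$ of them. Radinsky and Ailon showed that $m$ uniformly random pairs estimate the loss of every ranking at once, to within $O(\sqrt{n/m}+\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$. Their proof invokes the sharp form of the Vapnik–Chervonenkis (VC) inequality, which rests on symmetrization, a covering number bound and chaining.

We prove the same theorem, with explicit constants, by a short induction on $n$. Fixing which items form the top half of a ranking costs only $n$ bits, and it settles at least half of the pairs. What remains is the same problem on each half. Beyond elementary probability, the only fact we quote is Hoeffding's lemma on a single bounded random variable. We also derive the guarantees on regret and on average displacement.

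**Categories and Subject Descriptors:** G.3 [**Probability and Statistics**]; H.3 [**Information Storage and Retrieval**]

**General Terms:** Theory

**Keywords:** Pairwise preferences, Query complexity, Uniform convergence

## 1. INTRODUCTION

Preference judgments are expensive, and a set of $n$ search results contains quadratically many pairs. A natural remedy is to send a random sample $A$ of $m$ pairs to the raters, and to output the ranking that agrees best with their answers. This works if the loss $L_A$ measured on the sample is close to the true loss $L$ for all rankings simultaneously. The main theorem of Radinsky and Ailon [14, Proposition 4.2] states that a number of pairs linear in $n$ is enough. The difficulty lies in the absence of a logarithm: a union bound over the $n!$ rankings gives an error of order $\sqrt{n\log n/m}$, which says nothing when $m$ is linear in $n$.

We address three aspects of this theorem.

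- **Sampling Error.** In Section 3 we prove that for all $n\ge2$, $m\ge1$ and $0<\delta<1$, and for arbitrary preferences, with probability at least $1-\delta$,
$$\max_\pi|L_A(V,\pi)-L(V,\pi)|\le5\sqrt{\frac nm}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$
This is the theorem of [14] at full strength. The preferences may be fractional and need not be transitive.

- **Tools.** The proof is one induction, driven by the bounded differences inequality. The VC route already uses that inequality to obtain the term in $\delta$. We show that it gives the term $\sqrt{n/m}$ as well, so the rest of that route can be dropped.

- **Query Complexity.** In Section 3.2 we deduce that $O(nC^2)$ pairs give regret $O(1/C)$. When the optimal loss is $O(1/C)$, which is the case treated in [14], they also give average displacement $O(n/C)$.

## 2. BACKGROUND AND MOTIVATION

### 2.1 Drawing from Learning Theory

Radinsky and Ailon show that rankings, viewed as classifiers of pairs, have VC dimension $n-1$, and they then appeal to general theory. The first step is short, and the work is in the second. The classical VC inequality loses a logarithm, as in the version stated in Ailon's later paper [1, Proposition 2.4], which has $n\log m$ in place of $n$.

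The usual proof of the sharp inequality has four stages (see [2, Chapter 13]). One introduces random signs, bounds covering numbers independently of the sample size following Dudley [5] or Haussler [9], chains the covers across scales, and applies concentration. Hanneke and Shaeiri [8] recently gave a new proof of a bound of Haussler's type, which can replace the second stage. For the related noisy sorting model, Mao, Weed and Rigollet [11] remove a logarithm by estimating the metric entropy of permutations directly.

### 2.2 Avoiding the Covers

The closest earlier argument comes from random tournaments. Spencer [15] proved that, with high probability, no ranking agrees with more than $\frac12\binom n2+O(n^{3/2})$ arcs of a random tournament. Fernandez de la Vega [6] gave a simpler proof. He cuts a ranking into halves, quarters and so on, takes a union bound over the partitions at each depth, and sums over the depths. The idea of halving is taken from his proof.

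In a tournament, the number of pairs inside a block is known in advance. In a sparse sample it is not, and a fine partition chosen after seeing the sample can capture far more than its share of the pairs. A direct adaptation of [6] therefore calls for a variance-sensitive tail bound, a cutoff depth, and a separate estimate below the cutoff. For randomly oriented sparse random graphs, Diamond, Kon and Raphael [4] use the union bound over all rankings instead, and retain the logarithm.

We avoid these steps by changing the order of operations. We first move the maximum over the top half outside the expectation, and only then recurse. The halves are then fixed sets, and the pairs that fall in each of them form an ordinary uniform sample. The inequality that permits this exchange is a known device for bounding the complexity of a union of function classes; see Maurer, Pontil and Romera-Paredes [12] and Golowich, Rakhlin and Shamir [7]. Our contribution is to combine it with halving so that the theorem becomes its own induction hypothesis. We have not found this argument in the literature.

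## 3. WHY DO LINEARLY MANY PAIRS SUFFICE?

Let $V$ be a set of $n\ge2$ items. The preferences are numbers $w(u,v)\in[0,1]$ with $w(u,v)+w(v,u)=1$ for distinct $u,v$. Write $S(U)$ for the set of rankings of $U\subseteq V$. A ranking $\pi$ that places $u$ above $v$ pays $\ell_\pi(\{u,v\})=w(v,u)$ for that pair. The sample $A=(e_1,\dots,e_m)$ consists of independent uniform elements of $\binom V2$. The true and the sampled losses are
$$L(U,\pi)=\binom{|U|}2^{-1}\sum_{e\in\binom U2}\ell_\pi(e),\qquad L_A(V,\pi)=\frac1m\sum_{i=1}^m\ell_\pi(e_i),$$
with $L(U,\pi)=0$ when $U$ is a single item.

Call a function of the sample *stable* if replacing any one $e_i$ changes its value by at most $1$. A maximum of stable functions is stable. The following proposition is the bounded differences inequality [13] and its usual consequence for maxima. We include the standard proof for completeness.

**PROPOSITION 3.1.** *Let $m\ge1$ and $t>0$. If $F,F_1,\dots,F_N$ are stable, then*
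$$\Pr[F>\mathbb EF+t]\le e^{-2t^2/m},\tag{3.1}$$
$$\mathbb E\max_jF_j\le\max_j\mathbb EF_j+\sqrt{\tfrac12m\ln N}.\tag{3.2}$$

PROOF. Hoeffding's lemma [10] states that a mean zero variable $\Delta$ with values in an interval of length $1$ satisfies $\mathbb Ee^{\lambda\Delta}\le e^{\lambda^2/8}$ for all real $\lambda$. By stability and independence it applies, conditionally on $e_1,\dots,e_{i-1}$, to the increment $\mathbb E[F\mid e_1,\dots,e_i]-\mathbb E[F\mid e_1,\dots,e_{i-1}]$. Applying it for $i=m,\dots,1$ gives $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2m/8}$. Markov's inequality with $\lambda=4t/m$ yields (3.1). By Jensen's inequality, for $\lambda>0$,
$$\mathbb E\max_j(F_j-\mathbb EF_j)\le\frac1\lambda\ln\sum_j\mathbb Ee^{\lambda(F_j-\mathbb EF_j)}\le\frac{\ln N}\lambda+\frac{\lambda m}8.$$
Taking the infimum over $\lambda$ yields (3.2). □

### 3.1 Fixing the Top Half

For $U\subseteq V$, let $M_U$ be the number of indices $i$ with $e_i\subseteq U$, and let
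$$Z(U)=\max_{\pi\in S(U)}\Big(\sum_{i:\,e_i\subseteq U}\ell_\pi(e_i)-M_U\,L(U,\pi)\Big).$$
This is the largest amount by which the sampled pairs inside $U$ overcharge a ranking of $U$. Note that $M_V=m$.

**PROPOSITION 3.2.** *For every $n\ge2$, $m\ge0$ and $w$, we have $\mathbb EZ(V)\le5\sqrt{nm}$.*

PROOF. We use induction on $n$, for all $m$ and $w$ at once. The case $m=0$ is trivial, so let $m\ge1$ and put $s=\sqrt{nm/2}$.

*Choosing the top half.* For $T\subseteq V$ of size $\lfloor n/2\rfloor$, let $F_T$ be the maximum defining $Z(V)$, restricted to the rankings that place all of $T$ above all of $V\setminus T$. These are at most $2^n$ stable functions, and their maximum is $Z(V)$. By (3.2),
$$\mathbb EZ(V)\le s+\max_T\mathbb EF_T.\tag{3.3}$$

*Splitting the loss.* Fix $T$ and let $B=V\setminus T$. All rankings that place $T$ above $B$ pay the same total $X$ on the sampled pairs joining $T$ to $B$. Split the sum $\sum_i\ell_\pi(e_i)$, and its expectation $mL(V,\pi)$, into joining pairs, pairs in $T$ and pairs in $B$. This gives
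$$F_T=X-\mathbb EX+\sum_{U\in\{T,B\}}\ \max_{\pi\in S(U)}\Big(\sum_{i:\,e_i\subseteq U}\ell_\pi(e_i)-(\mathbb EM_U)\,L(U,\pi)\Big).$$
Since $0\le L\le1$, the term for $U$ is at most $Z(U)+|M_U-\mathbb EM_U|$. The count $M_U$ is binomial with variance at most $m/4$, so $\mathbb E|M_U-\mathbb EM_U|\le\sqrt m/2\le s/2$. Hence
$$\mathbb EF_T\le s+\mathbb EZ(T)+\mathbb EZ(B).\tag{3.4}$$

*Recursing.* Let $U\in\{T,B\}$. Given which of the $e_i$ lie in $U$, these pairs are independent and uniform in $\binom U2$. The induction hypothesis therefore gives $\mathbb EZ(U)\le5\,\mathbb E\sqrt{|U|M_U}$. If $|U|=1$ this holds because $Z(U)=0$, which also starts the induction at $n=2$.

At least half of all pairs join $T$ to $B$, because $|T||B|\ge(n^2-1)/4\ge\frac12\binom n2$. Thus $\mathbb E(M_T+M_B)\le m/2$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb EZ(T)+\mathbb EZ(B)\le5\,\mathbb E\sqrt{n(M_T+M_B)}\le5s.\tag{3.5}$$

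Combining (3.3)–(3.5) gives $\mathbb EZ(V)\le7s\le5\sqrt{nm}$, since $49/2\le25$. □

The main theorem follows at once.

**PROPOSITION 3.3** (Radinsky and Ailon [14], with explicit constants). *For every $n\ge2$, $m\ge1$, $w$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\max_{\pi\in S(V)}|L_A(V,\pi)-L(V,\pi)|\le5\sqrt{\frac nm}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

PROOF. Reversing $\pi$ replaces $\ell_\pi$ by $1-\ell_\pi$, and so changes the sign of $L_A-L$. The left side therefore equals $Z(V)/m$. Apply (3.1) to the stable function $Z(V)$ with $t=\sqrt{\frac12m\ln(1/\delta)}$, and use Proposition 3.2. □

### 3.2 How Good Is the Resulting Ranking?

The passage to query complexity follows [14]. Let $\hat\pi$ minimize $L_A(V,\cdot)$, let $\pi^*$ minimize $L(V,\cdot)$, and put $L^*=L(V,\pi^*)$. Write $\operatorname{pos}_\pi(u)$ for the position of $u$ in $\pi$.

**PROPOSITION 3.4.** *Let $C>0$ and $m\ge nC^2$. With probability at least $1-e^{-2n}$,*
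$$L(V,\hat\pi)\le L^*+\frac{12}C\qquad\text{and}\qquad\frac1n\sum_{u\in V}|\operatorname{pos}_{\hat\pi}(u)-\operatorname{pos}_{\pi^*}(u)|\le n\Big(2L^*+\frac{12}C\Big).$$

PROOF. Take $\delta=e^{-2n}$ in Proposition 3.3. Then $|L_A-L|\le6/C$ for all rankings, and the first claim follows from $L_A(V,\hat\pi)\le L_A(V,\pi^*)$.

Let $K$ count the pairs that $\hat\pi$ and $\pi^*$ order differently. On each such pair their losses add up to $1$, so $K\le\binom n2(L(V,\hat\pi)+L^*)$. The position of an item is one more than the number of items above it. Its two positions therefore differ by at most the number of these $K$ pairs that contain it. The total displacement is thus at most $2K$, which is the easy half of the Diaconis–Graham inequality [3]. Dividing by $n$ gives the second claim. □

In particular, the average displacement is $O(n/C)$ when $L^*=O(1/C)$. This assumption is made in Section 4 of [14], although the abstract there does not repeat it.

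The assumption cannot simply be dropped. Take two lists $a_1,\dots,a_k$ and $b_1,\dots,b_k$ with $n=2k\ge4$, and set $w(a_i,a_j)=w(b_i,b_j)=1$ for $i<j$. Give weight $1/2$ to every pair joining the lists, with one exception: $w(a_k,b_1)=1$ in a first instance, and $w(b_k,a_1)=1$ in a second. The unique optima are the two concatenations of the lists. They are at average distance $n/2$, so every ranking is at average distance at least $n/4$ from one of them. The sample distinguishes the instances with probability at most $2m/\binom n2$. On one of the instances, any algorithm using this sample therefore has average displacement at least $n/4$ with probability at least $\frac12-m/\binom n2$.

## 4. CONCLUSIONS AND DISCUSSIONS

The linear sampling bound follows from two facts about rankings: there are at most $2^n$ top halves, and each of them settles at least half of the pairs. The first fact costs $O(\sqrt{nm})$. The second shrinks the remaining error by a factor of $\sqrt2$.

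Unrolled, the induction is a geometric series over scales, as are chaining and the argument of [6]. Here, however, only one split is ever examined. The proof needs no VC dimension, random signs, covers or cutoff depth, and it makes no distinction between sparse and dense samples.

The proof does use the theorem's hypothesis that pairs are sampled uniformly. The VC inequality applies to other distributions as well, and we do not claim to reprove it. Under such a distribution a balanced split may settle very little of the probability mass. We leave open whether an equally short induction exists in that setting.
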